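# Conditional Optimality of Approximation Schemes for Knapsack Problems with Constraints of VC-Density above One

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies knapsack problems in which every item has one weight and each of $k$ constraints bounds the weight chosen from a subset of the items. The approximation scheme of Zhang and Zhang takes time $(|I|/\varepsilon)^{O(\ell)}$ on an instance $I$, where $\ell$ is the number of non-empty cells in the Venn diagram of the subsets. We ask whether structure in the subsets can lower this exponent. The following results hold for both 0/1 and integer variables:

1) Take any hereditary class of set systems in which the largest number of cells is $k^{d+o(1)}$, with $1<d<\infty$. A scheme for the class with time $2^{k^{O(1)}}(|I|/\varepsilon)^{O(k^{d'})}$, $d'<d$, would solve 3-SAT with $m$ clauses in time $2^{O(m^{1-\delta})}$ for some $\delta>0$.

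2) Take any one large set system that has bounded VC-dimension and satisfies a balance condition. A scheme for it with exponent $e\ge1$ would solve constraint satisfaction problems with $\ell$ ternary constraints and domain size $N$ in time $O(N^{e(\log k)^{O(1)}})$.

3) For unsplittable flow on a path with $k$ edges, exponent $o(k^2)$ would give time $N^{o(r)}$ for $r$-SUM.

**Keywords** knapsack problem, FPTAS, VC-density, unsplittable flow, conditional lower bound

## 1 Introduction

Zhang and Zhang [1] studied the Multiple Constraint Knapsack Problem (MCKP), also known as column-restricted packing [2]. It includes unsplittable flow on a path [3] and demand matching [4]. They gave a fully polynomial time approximation scheme (FPTAS) for every fixed number of constraints. Their method solves one knapsack problem for each cell of the Venn diagram of the constraints, and then tries all combinations of the results.

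In applications the constraints come from intervals, sparse graphs or geometric regions, and one may hope to use this structure to avoid the enumeration. We give evidence that this is impossible for every hereditary class whose number of cells grows like a power $k^d$ with $d>1$.

### 1.1 Patterns and Hereditary Classes

A *pattern* is a 0/1 matrix $A$ with $k$ rows and $\ell\ge1$ distinct non-zero columns. Let $P$ be its set of columns, and regard row $i$ as a function $a_i:P\to\{0,1\}$. An instance $I$ of MCKP($A$) has positive integer values $v_j$, weights $w_j$ and capacities $b_i$, and every item $j$ has a *type* $p_j\in P$. The problem is

$$\max\sum_j v_jx_j\qquad\text{s.t.}\quad\sum_j a_i(p_j)w_jx_j\le b_i,\quad i=1,\dots,k.$$

The $x_j$ are 0/1 variables or non-negative integers. Thus the columns are the Venn cells.

A *scheme* returns a solution of value at least $(1-\varepsilon)\mathrm{OPT}(I)$. For a fixed pattern, it has *exponent* $e$ if it takes time $O((|I|/\varepsilon)^e)$, where $|I|$ is the encoding length. The analysis in [1] gives time $(|I|/\varepsilon)^{O(\ell)}$ for all patterns.

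To *restrict* $A$ to a set $R$ of rows, delete the other rows and then the zero and repeated columns. Let $\ell(R)$ be the number of columns left. A class of patterns is *hereditary* if it contains all non-empty restrictions of its members. Let $\pi(k)$ be the largest number of columns of a member with at most $k$ rows. The class has *VC-density* $d$ if $\pi(k)=k^{d+o(1)}$.

For a real $d>1$ and a positive integer $D$, a pattern is *$(d,D)$-balanced* if

$$\ell(R)\le\ell\cdot(|R|/k)^d\quad\text{for all }R,\tag{1.1}$$
$$\ell(R)<2^{D+1}-1\quad\text{whenever }|R|=D+1.\tag{1.2}$$

Condition (1.2) bounds the VC-dimension.

A *CSP* is a list of $m$ constraints, each given by a table on at most three variables with values in $\{0,1\}^\nu$, $\nu\ge1$. The question is whether all of them can be satisfied. The case $\nu=1$ contains 3-SAT. In *$r$-SUM* we are given $r$ lists of integers, of total encoding length $N$, and ask for one integer from each list with sum zero.

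### 1.2 Main Results

1) Let a hereditary class have VC-density $d$, $1<d<\infty$. Unless 3-SAT with $m$ clauses can be solved in time $2^{O(m^{1-\delta})}$ for some $\delta>0$, the class has no scheme with time $2^{k^{O(1)}}(|I|/\varepsilon)^{O(k^{d'})}$ for any $d'<d$ (Theorem 5). This matches the exponent $k^{d+o(1)}$ of [1].

2) For every single large $(d,D)$-balanced pattern, a scheme with exponent $e\ge1$ solves CSPs with $\ell$ constraints and domain size $N$ in time $O(N^{e(\log k)^{O(1)}})$ (Theorem 4).

3) For unsplittable flow on a path with $k$ edges, $k$ large, a scheme with exponent $e\ge1$ solves $k^2$-SUM in time $N^{O(e)}$ (Theorem 2).

The closest earlier work is by Doron-Arad, Grandoni and Kulik [3]. For a path with $k$ edges they obtain exponent $O(k^2)$, and they exclude a bounded exponent unless FPT = W[1]. Their reduction encodes a number of lists that is linear in $k$, and result 3 closes the gap. The lower bounds for general multidimensional knapsack [5–7] use different weights of one item in different constraints, which MCKP forbids.

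Results 1 and 2 follow the plan of Marx [8] and of Curticapean et al. [9], who embed a hard problem into an arbitrary well-connected graph by routing. Here no graph is given, and the main work is to build one out of $k$ inequalities. Comparing bits through blocks of digits is a standard device; see [10] for a recent use.

**Comment.** All theorems below are unconditional implications between algorithms. The assumption on 3-SAT in result 1 follows from the Exponential Time Hypothesis (ETH) [11], but asks for much less. Refutations of ETH have recently been claimed (see [7, footnote 1]). We have not examined them or their running times, and no theorem here assumes ETH. The known exponents for $r$-SUM are linear in $r$ [7].

### 1.3 Outline of the Paper

Section 2 defines networks and reduces CSP to MCKP($A$) when $A$ has a network. Section 3 treats paths, where a network can be written down directly. Sections 4 and 5 construct a network in every large balanced pattern. Section 6 derives results 1 and 2, and Section 7 states an open problem.

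## 2 A Reduction for Patterns with a Network

### 2.1 Preparations

Functions on columns are multiplied pointwise, and linear spaces are rational. For spaces $F,F'$ of functions, $FF'$ is the span of all products, and $F^0$ is the space of constants. Let $L$ be the span of the rows, and let $\lambda=a_1+\dots+a_k$, a positive function.

A *chain* on $Q\subseteq P$ is a sequence $c_1,\dots,c_T$ of integer functions on $Q$ such that, on $Q$,

$$\lambda c_t\in\mathrm{span}\{a_ic_s:\ 1\le i\le k,\ s<t\},\qquad t=2,\dots,T.\tag{2.1}$$

We extend each $c_t$ by zero outside $Q$. The *equations* of the chain, in unknowns $y(p)$, are

$$\sum_{p\in Q}a_i(p)c_t(p)y(p)=0,\qquad 1\le i\le k,\ 1\le t\le T.\tag{2.2}$$

By (2.1), the sum of the $k$ equations with index $t\ge2$ follows from earlier equations. For this reason packing inequalities will be enough to enforce them.

Every pattern has a *counting chain* on $P$, with $c_1>0$, whose equations force $y=0$. To obtain it, list for $r=1,\dots,k$ a basis of $L^{r-1}$ consisting of products of rows, multiplied by $\lambda^{k-r}$. Condition (2.1) holds, and the equations include all of $L^k$. This space contains every function: if $a_{i_0}(p)=1$, the indicator of $p$ is

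$$\prod_{i:\,a_i(p)=1}a_i\prod_{i:\,a_i(p)=0}(a_{i_0}-a_i).$$

The bases can be computed one after another in polynomial time.

A *coupling* consists of a chain on $Q$ and a set of disjoint ordered pairs $(p,p')$ of distinct columns of $Q$, called *links*. We require that the solutions of (2.2), restricted to the columns in the links, be exactly the vectors with $y(p)+y(p')=0$ on every link. The *owner* of the link $(p,p')$ is $p$. Its *row* is the least $i$ with $a_i(p)\ne a_i(p')$.

Fix a list of $G$ couplings. Links from different entries of the list are regarded as different.

- A *wire* consists of distinct rows $i_1,\dots,i_r$ ($r\ge2$) in cyclic order, columns $p_1,\dots,p_r$, and two links owned by each $p_s$. The *first* has row $i_s$ and the *second* has row $i_{s+1}$. The columns need not be distinct.
- A *route* from $p$ to $p'$ is a sequence of wires in which consecutive wires share a column, the first contains $p$ and the last contains $p'$. It may be empty if $p=p'$.
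- A *network* consists of the couplings, a non-empty set $U\subseteq P$ of *terminals*, and one route for each ordered pair of terminals.

Let $\chi$ be the largest total number of occurrences of one link in the routes. The *cost* of the network is

$$\kappa=\frac{\ell}{|U|}\Big(1+\frac{G\chi}{|U|}\Big).$$

Its *size* $\sigma$ is the length of its binary description, including $A$.

### 2.2 Algorithm RED

**Input.** A network for $A$, and a CSP with $m$ constraints over $\{0,1\}^\nu$.

**Step 1. Routing.** Distribute the constraints evenly among the terminals, and give each constraint its own copies of its variables. Each bit of a copy is to be compared with the same bit of the next copy of that variable. A terminal is the source of at most $\rho=3\nu\lceil m/|U|\rceil$ comparisons, and the target of at most $\rho$.

As in two-phase routing [12], spread the comparisons with a given source and target evenly over the $|U|$ possible intermediate terminals. A comparison uses the route to its intermediate terminal and the route from there to its target. Every route is used at most $2\rho/|U|+2|U|$ times.

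Each use receives fresh copies of the wires, and these copies are numbered $\omega=1,2,\dots$. Give every link a string of

$$\tau=\lceil\chi(2\rho/|U|+2|U|)\rceil$$

bits, with a separate bit for each of its occurrences. The bits *belonging to* a comparison are the two compared bits and the bits on its wires.

**Step 2. Items.** For each link of coupling $\gamma$, choose a solution of (2.2) that is 1 at its owner and 0 at the other owners. Let $B_\gamma$ be a common denominator of these solutions. By Cramer's rule, they and a bound $B=2^{\sigma^{O(1)}}$ can be chosen with the following property. Any values $B_\gamma z$ at the owners, with integers $0\le z<2^\tau$, extend to an integer solution whose entries have absolute value at most $B2^\tau$.

An item of type $p$ specifies values for the copies placed at $p$. It also specifies an integer $y_\gamma$ with $|y_\gamma|\le B2^\tau$ for each $\gamma=1,\dots,G$. If $p$ owns a link of $\gamma$, we require $y_\gamma=B_\gamma z$, and if $p$ is the other member of the link, we require $y_\gamma=-B_\gamma z$. In both cases $z$ is an integer in $[0,2^\tau)$, and the item reads $z$ as the string of the link.

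The item *holds* the bits of its copies and of the links that $p$ owns. Keep the item only if

1) its copies satisfy their constraints, and

2) any two bits that it holds and that belong to one comparison are equal.

**Step 3. Digits.** Let $(c^0_t)$ be the counting chain and $(c^\gamma_t)$ the chain of coupling $\gamma$. Put $y_0=1$ for all items. An item of type $p$ has the signed *value digits*

$$\lambda(p)c_1^\gamma(p)y_\gamma,\qquad\gamma=0,\dots,G.$$

Its *weight digits* are the numbers $c_t^\gamma(p)y_\gamma$, in lexicographic order of $(\gamma,t)$, followed by *closing digits* numbered $k,k-1,\dots,1$.

Closing digit $i$ is a sum over the occurrences of links $(p,p')$ with row $i$. For an occurrence on wire $\omega$, put $\alpha=\pm3^\omega(a_i(p)-a_i(p'))$, with sign $+$ for a first link and $-$ for a second link. Items of type $p$ add $\alpha$ times the bit of this occurrence, as they read it. Items of type $p'$ add $-\alpha$ times the bit, as they read it.

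The *target* of value digit 0 is $\sum_p\lambda(p)c^0_1(p)$. The target of weight digit $(0,t)$ in row $i$ is $\sum_pa_i(p)c^0_t(p)$. All other targets are zero.

**Step 4. Numbers.** Let $n_0=2k(1+\sum_pc_1^0(p))$, and let $H$ be the largest absolute value of a weight digit or weight target. Append a zero digit, and read the weight digits in base $8(n_0+1)H$ to obtain the weights. Let $b_i$ be the number formed by the targets of row $i$, plus half a unit of closing digit $i$.

Obtain the values and a threshold $V$ from the value digits and their targets in the same way, using their own bound $H$ and adding nothing.

**Theorem 1.** *RED produces an instance $I$ of MCKP($A$) and an integer $V$. Its running time, $|I|$ and $V$ are all at most*

$$2^{O(\kappa\nu\lceil m/\ell\rceil)+\sigma^{O(1)}}m^{O(1)}.\tag{2.3}$$

*If the CSP is satisfiable, $I$ has a 0/1 solution of value $V$. If $I$ has an integer solution of value at least $V$, the CSP is satisfiable.*

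**Proof.** We first interpret the numbers, and then prove soundness, completeness and the bound.

*The numbers.* The leading digits are positive, so each weight and each value exceeds half a unit of its leading digit. Each $b_i$ is at most $1+\sum_pc_1^0(p)$ such units. Hence a feasible solution has at most $n_0$ items, counted with multiplicity.

For a selection of at most $n_0$ items, call the sum of a digit minus its target the *excess*. In row $i$ the sum is over the items with $a_i(p_j)=1$. The excesses after any given digit contribute less than a quarter of its unit in absolute value. Therefore:

(a) Constraint $i$ holds if and only if, among the digits up to closing digit $i$, the first non-zero excess in row $i$ is negative or does not exist.

(b) The value is at least $V$ if and only if the first non-zero value excess is positive or does not exist.

*Soundness.* Take a solution of value at least $V$. Let $y^0(p)$ be its number of items of type $p$, minus 1. For $\gamma\ge1$, let $y^\gamma(p)$ be the sum of $y_\gamma$ over these items. The excess of digit $(\gamma,t)$ in row $i$ is the left side of (2.2) at $y^\gamma$. The excess of value digit $\gamma$ is the sum over all rows of the excesses of digit $(\gamma,1)$.

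We show by induction on $(\gamma,t)$ that all these excesses vanish. By (a), the $k$ excesses of the current digit are non-positive. If $t=1$, the earlier value excesses vanish, so by (b) the sum of the $k$ excesses is non-negative. If $t\ge2$, the sum is zero by (2.1). In both cases each excess is zero.

Thus $y^0=0$, and exactly one item of each type is chosen. Each $y^\gamma$ solves its equations, so the two members of a link read the same string. It follows that closing digit $i$ sums to zero in every row $i'<i$. In row $i$ it sums to

$$F_i=\sum_{\omega\text{ through }i}3^\omega(z^+_{\omega,i}-z^-_{\omega,i}),$$

where $z^+_{\omega,i}$ and $z^-_{\omega,i}$ are the bits of the first link and of the second link of $\omega$ that have row $i$.

By (a), $F_i\le0$. The two bits at each column of a wire are equal by Step 2, so $\sum_iF_i=0$. Hence every $F_i$ is zero, and uniqueness of balanced ternary expansions gives $z^+_{\omega,i}=z^-_{\omega,i}$. All bits on a wire are therefore equal. Step 2 carries this equality along the routes. So all copies of a variable agree, and the CSP is satisfied.

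*Completeness.* Given a satisfying assignment, set all bits belonging to a comparison to their true value and all unused bits to zero. Extend the strings to solutions of (2.2) as in Step 2. This describes one item of each type. All excesses mentioned in (a) and (b) are zero.

*The bound.* We have $\rho+G\tau=O(\kappa\nu\lceil m/\ell\rceil)+\sigma^{O(1)}$. The number of items and $V$ are at most $2^{O(\rho+G\tau)+\sigma^{O(1)}}$. Each weight has $(\sigma m\nu)^{O(1)}$ bits. This gives (2.3). ∎

**Note.** A scheme run with $\varepsilon=1/(2V)$ decides whether $\mathrm{OPT}(I)\ge V$.

## 3 The Hardness of Unsplittable Flow on a Short Path

Here the rows are the edges of a path and the columns are its subpaths.

**Theorem 2.** *There is an absolute constant $C$ with the following property. If $k\ge C$ and unsplittable flow on a path with $k$ edges has a scheme with exponent $e\ge1$, then $k^2$-SUM can be solved in time $O(N^{Ce})$.*

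**Proof.** We build a network of constant cost and then add a sum test to RED.

*The network.* Let $q=\lfloor k/4\rfloor$. Use only the subpaths $(u,u')$ that consist of a fixed middle edge, $u$ edges to its left and $u'$ edges to its right, where $0\le u,u'<2q$. The non-zero rows are the indicators $f_i=[u\ge i]$ and $g_j=[u'\ge j]$ for $0\le i,j<2q$. The middle edge is $f_0=g_0=1$.

Consider the pairs $((2i,2j),(2i+1,2j))$ for $0\le i,j<q$, and let $Q$ be their union. The sequence $\lambda,f_0,f_2,\dots,f_{2q-2}$ is a chain on $Q$. The products $f_{2i}g_j$ span exactly the functions that are constant on each pair. Their equations therefore say that $y(p)+y(p')=0$ on each pair.

The other equations come from the functions $\lambda a_i$ and $f_i$, and there are fewer than $6q$ of them. Solve them by elimination, and omit the pairs of the pivot variables. The remaining pairs are the links of a coupling. The link owned by $(2i,2j)$ has row $f_{2i+1}$. By symmetry there is a second coupling, whose links have rows $g_{2j+1}$.

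At most $12q$ columns $(2i,2j)$ lack one of these two links. At least $q/2$ indices $i$ occur in at most 24 such columns. Choose a set $J$ of $\lfloor q/50\rfloor$ of these indices. They exclude at most $q/2$ indices $j$, so there is a set $J'$ of the same size such that all columns in

$$U=\{(2i,2j):i\in J,\ j\in J'\}$$

have both links.

The four corners of a rectangle in $U$ form a wire. Join two distinct terminals by any rectangle that has both as corners. A rectangle serves at most 12 ordered pairs, so $\chi\le12|U|$. Since $G=2$ and $|U|=\Omega(k^2)$, the cost is $O(1)$.

*The sum test.* Number the rows so that row 1 is $f_0$, and row 2 is a row $f_{2i}$ containing between one third and two thirds of the terminals. Neither is the row of a link.

Let $\nu=\lceil\log_2N\rceil$, and repeat entries so that list $j$ becomes a function $s_j$ on $\{0,1\}^\nu$. Give list $j$ an index variable with two copies. Distribute the first copies evenly among the terminals in row 2, and the second copies among the other terminals. Now $\rho=O(\nu)$.

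Run RED to compare the copies, with the following additions. An item whose first copy for list $j$ is $z$ adds $s_j(z)$ to closing digit 2 and $-s_j(z)$ to closing digit 1. An item whose second copy is $z$ adds $-s_j(z)$ to closing digit 2.

By (a), the rows $i\ge3$ ignore these digits. So the proof of Theorem 1 still forces the two copies to have a common value $z_j$. Row 2 now says $\sum_js_j(z_j)\le0$. In row 1 closing digit 2 cancels, and closing digit 1 says $\sum_js_j(z_j)\ge0$.

Hence $\mathrm{OPT}(I)\ge V$ exactly when the lists have a zero sum. For fixed $k$, the construction time, $|I|$ and $V$ are polynomial in $N$, of degree independent of $k$. ∎

## 4 Couplings in Balanced Patterns

### 4.1 Preparations

In Sections 4 and 5 the pattern is $(d,D)$-balanced, $k$ is sufficiently large, and constants may depend on $d$ and $D$. We write "polylog" for a quantity between 1 and $(\log k)^{O(1)}$. Fix $0<\beta<1/4$ with $(d-2\beta)(1-4\beta)\ge1+\beta$, and put

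$$h=\Big\lfloor\frac{k}{(\log k)^{(3d+5)/(d-1)}}\Big\rfloor,\qquad g=h\lceil\log k\rceil^3.$$

The first lemma is the polynomial form of the Sauer–Shelah lemma [13].

**Lemma 1.** *Suppose that a function on $P$ depends only on the rows in $R$ and vanishes where all of them vanish. Then it is a homogeneous polynomial of degree $D$ in these rows. Moreover, $k^d\le\ell\le k^D$.*

**Proof.** The indicator of a non-zero 0/1 vector is a multilinear polynomial without constant term. So the function is such a polynomial.

By (1.2), any $D+1$ rows miss some non-zero vector, and its indicator vanishes on $P$. This expresses the product of these rows through non-empty products of fewer rows. Repeating this, we reduce all degrees to the range $1,\dots,D$. The identity $a_i^2=a_i$ raises them to exactly $D$.

Counting monomials gives $\ell\le k^D$. Applying (1.1) to one non-zero row gives $\ell\ge k^d$. ∎

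Sample $\lfloor\beta k\rfloor$ rows independently. A given set of more than $s$ rows is missed with probability at most $e^{-\beta s/2}$. By a union bound over pairs of columns, there are $s=O(\log k)$ and a set $R_0$ of at most $\beta k$ rows such that columns agreeing on $R_0$ differ in at most $s$ rows.

A *block* is a set $S$ of rows with $S\cap R_0=\emptyset$ and $h/2\le|S|\le h$. Let $L_S$ be the span of its rows.

A chain produces equations from all rows, including the rows of a block on which the members of a pair differ. The next lemma keeps these unwanted equations few.

**Lemma 2.** *Let $S$ be a block. Let $Z$ be a space of functions on $Q\subseteq P$, spanned by generators each of which is a row or a sum of distinct rows of $S$. Suppose that $1\le r\le k$ and $\dim Z^r\le u\le\ell$. Then there is a subspace $C\subseteq Z^{r-1}$ with $CZ=Z^r$ and*

$$\dim(CL_S)\le h\Big(\frac ug+1\Big)+\ell\Big(\frac{g+h}k\Big)^d.\tag{4.1}$$

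*It has a basis of integer functions of encoding length $k^{O(1)}$.*

**Proof.** Start with $W=0$. Repeatedly choose $c\in Z^{r-1}$ to maximize $\dim(W+cZ)$, and replace $W$ by $W+cZ$. Stop after the first step that gains fewer than $g$ dimensions. There are at most $u/g+1$ steps.

Consider the last step, with $W$ as it was before that step. For $f\in Z^{r-1}$ define $\varphi_f:Z\to Z^r/W$ by $z\mapsto fz$. The map $\varphi_c$ has the largest rank in this linear family. Let $Z'$ be its kernel.

An argument of Flanders [14] shows that $\varphi_f(Z')\subseteq\operatorname{im}\varphi_c$ for all $f$. Suppose that this fails for some $z\in Z'$, and let $\varphi_c(z_1),\varphi_c(z_2),\dots$ be a basis of the image. For small rational $\eta\ne0$, the vectors $\varphi_{c+\eta f}(z_i)$ and $\eta^{-1}\varphi_{c+\eta f}(z)=\varphi_f(z)$ are independent. This contradicts maximality. Hence $Z^{r-1}Z'\subseteq W+cZ$.

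Choose a complement $Z''$ of $Z'$ in $Z$ spanned by fewer than $g$ generators. Let $C$ be spanned by the chosen functions $c$ and by $(Z'')^{r-1}$. Since $Z^r=Z^{r-1}Z'+(Z'')^r$, we have $CZ=Z^r$.

The chosen functions account for the first term of (4.1). The functions in $(Z'')^{r-1}L_S$ depend on a common set of at most $g+h$ rows, and vanish where these rows vanish. By (1.1), they account for the second term.

Finally, write $c$ in a basis of $Z^{r-1}$ consisting of products of generators. The largest rank is attained wherever a certain non-zero minor does not vanish. This minor has degree at most $u$ in the coefficients of $c$, so they may be chosen from $\{0,\dots,u\}$. ∎

### 4.2 Construction of the Couplings

Fix a block $S$. A *fibre* is a maximal set of columns that agree outside $S$ and are non-zero there. A column is *movable* if it lies in a fibre with at least two columns.

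**Lemma 3.** *Let $Y$ be a set of at least $\beta\ell|S|/k$ movable columns. There is a coupling of encoding length $k^{O(1)}$ with $\Omega(|Y|/\log^2k)$ links, all with owner in $Y$ and row in $S$.*

**Proof.** We choose pairs, separate them by polynomials, and count equations.

*The pairs.* Let $\eta_1=\sum_{i\in S}a_i$. The sum of a random subset of the rows of $S$ separates two given columns of a fibre with probability at least $1/2$. So there are subset sums $\eta_2,\dots,\eta_T$, with $T=O(\log k)$, that together separate any two columns of a fibre. Columns of a fibre agree on $R_0$, so each $\eta_j$ takes at most $s+1$ values on a fibre.

The *classes of stage $j$* are obtained by splitting the fibres according to $\eta_1,\dots,\eta_j$. Every column of $Y$ has a last stage $j<T$ at which it is not alone in its class. In one class, at most $s+1$ columns become alone at the next stage. Hence some stage $j$ has at least $|Y|/(T(s+1))$ classes that meet $Y$ and have at least two columns.

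Choose one pair $(p,p')$ with $p\in Y$ from each such class. Let $Q$ be the union of the pairs and $u$ their number. Let $Z$ be the span on $Q$ of the rows outside $S$ and of $\eta_1,\dots,\eta_j$. Its functions are constant on each pair, and $L=Z+L_S$ on $Q$.

*Separation.* We find $t=O(\log^2k)$ such that, after keeping a constant fraction of the pairs,

(i) $Z^t$ consists of all functions that are constant on each pair;

(ii) $\sum_{r=1}^t\lambda^{t-r}Z^r$ has dimension at most $4u/3$.

Suppose first that $j\ge1$. Given a pair, take the indicator of its fibre, which lies in $Z^D$ by Lemma 1. Let $i\notin S$ be a row that is 1 on this fibre. Multiply the indicator by $\eta_{j'}-\alpha a_i$, for every $j'\le j$ and every value $\alpha$ that $\eta_{j'}$ takes on the fibre but not on the pair. On $Q$, the product is non-zero exactly on the pair. Multiplying by powers of $a_i$ gives (i) with $t=D+js$. Also $\lambda\in Z$, so the sum in (ii) is $Z^t$.

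Suppose now that $j=0$. Lemma 1 gives $\dim Z^D=u$. Choose $t\in\{1,\dots,D\}$ to maximize $4^{-t}\dim Z^t$. Then

$$\dim Z^t\ge4^{-D}u,\qquad\sum_{1\le r<t}\dim Z^r\le\tfrac13\dim Z^t.$$

Keep $\dim Z^t$ pairs on which the functions of $Z^t$ take arbitrary values, and redefine $Q$ and $u$ accordingly. Restriction does not increase dimensions, so (i) and (ii) hold.

*The equations.* In both cases $u=\Omega(|Y|/\log^2k)=\Omega(\ell h/(k\log^2k))$. We have

$$\frac{hu}g\le\frac u{\log^3k},\qquad\frac uh=\Omega\Big(\frac{k^{d-1}}{\log^2k}\Big),\qquad\ell\Big(\frac{g+h}k\Big)^d=O\Big(\frac{\ell h}{k\log^5k}\Big).$$

So the right side of (4.1) is $O(u/\log^3k)$.

For $r=1,\dots,t$, let $C_r\subseteq Z^{r-1}$ be given by Lemma 2. The space $C_1$ consists of the constants. List bases of $\lambda^{t-r}C_r$ in order of $r$. This is a chain, because for $r\ge2$

$$\lambda\cdot\lambda^{t-r}C_r\subseteq\lambda^{t-r+1}Z^{r-1}=\lambda^{t-(r-1)}C_{r-1}Z.$$

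The coefficient vectors of its equations span

$$\sum_{r=1}^t\lambda^{t-r}(Z^r+C_rL_S).$$

By (i), the part $Z^t$ says exactly that $y(p)+y(p')=0$ on every pair. By (ii) and (4.1), the rest adds at most $u/3+O(tu/\log^3k)\le u/2$ independent equations. Hence the values at the first members of some $u/2$ or more pairs can be prescribed freely. Take these pairs as the links. ∎

**Lemma 4.** *For every block $S$ there are $O(\log^3k)$ couplings, each of encoding length $k^{O(1)}$, whose links have rows in $S$ and have at least $(d-2\beta)\ell|S|/k$ different owners.*

**Proof.** Put $x=|S|/k$, which tends to zero as $k$ grows. A column that is not movable is alone in its fibre or vanishes outside $S$. By (1.1), the number of movable columns is at least

$$\ell\big(1-(1-x)^d-x^d\big)\ge(d-\beta)\ell x.$$

While at least $\beta\ell x$ movable columns own no link, apply Lemma 3 to them. Each application serves a fraction $\Omega(1/\log^2k)$ of them, so $O(\log^3k)$ applications suffice. ∎

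## 5 Networks in Balanced Patterns

Since $d>1$, Lemma 4 forces many columns to own links in two different blocks. We use such columns as edges between rows.

### 5.1 A Graph on the Rows

The following game is in the spirit of [15]. Its analysis uses region growing [16].

**Lemma 5.** *There are an integer $M=k\cdot\mathrm{polylog}$, a list of at most $M\cdot\mathrm{polylog}$ couplings of encoding length $k^{O(1)}$, a number $\Delta\ge M\ell/k$, and a loopless multigraph $\Gamma$ on the rows such that:*

1) *Each edge consists of two links with the same owner, and joins their rows. No link is in two edges, and each column owns at most $M$ edges.*

2) *All degrees are at most $\Delta$. Every partition of the rows into parts of size at most $h/4$ cuts more than $k\Delta/\mathrm{polylog}$ edges.*

**Proof.** Put $\theta=1/(2\log_{1+\beta}k)$ and $\beta'=\beta\theta/4$, and consider the following finite game.

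The first player chooses a *bundle*. This is a list of $O((k/h)\log^3k)$ couplings within the length bound of Lemma 4, together with at most one edge for each column. The second player chooses a partition of the rows into parts of size at most $h/4$, and a set $X$ of at most $\beta'k$ rows. The payoff is the number of edges that are cut and have no end in $X$.

*The value of the game.* Fix a mixed strategy of the second player. Define the distance of two rows as the probability that they lie in different parts. It satisfies the triangle inequality. A ball of radius $1/2$ has at most $h/2$ rows, since the part containing its centre has at most $h/4$.

Discard $R_0$ and the at most $\beta k$ rows that lie in $X$ with probability above $\theta/4$. Among the remaining rows, choose a centre. Take the least $j\ge0$ for which the ball of radius $(j+1)\theta$ has at most $1+\beta$ times as many remaining rows as the ball of radius $j\theta$. Then $(1+\beta)^j\le k$, so $j\theta\le1/2$. Set the inner ball aside, discard the rest of the outer ball, and repeat.

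This discards at most $\beta k$ further rows. The inner balls have at most $h/2$ rows each, and their mutual distances exceed $\theta$. Merge them into at most $2k/h$ disjoint blocks, leaving fewer than $h/2\le\beta k$ rows over. The blocks cover at least $(1-4\beta)k$ rows.

Apply Lemma 4 to each block. The numbers of owners add up to at least $(d-2\beta)(1-4\beta)\ell\ge(1+\beta)\ell$. Hence at least $\beta\ell h/(2k)$ columns own links in two different blocks. Give each of them such an edge. Each edge contributes at least $\theta-2\cdot\theta/4=\theta/2$ to the expected payoff.

By the minimax theorem, some distribution on bundles has expected payoff at least $2\ell/K$ against every strategy, where $K=\mathrm{polylog}$.

*Sampling.* Draw $M=\lceil K^2k\ln(2k)\rceil$ bundles independently. The payoffs lie in $[0,\ell]$, and the second player has at most $(2k)^k$ pure strategies. By Hoeffding's inequality, some sample has total payoff at least $M\ell/K$ against all of them.

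Take the union of these bundles, which has at most $M\ell$ edges. Put $\Delta=2M\ell/(\beta'k)$, and let $X$ be the set of rows of degree above $\Delta$. Then $|X|\le\beta'k$. Deleting the edges that meet $X$ gives $\Gamma$. ∎

### 5.2 Random Wires and Routes

Consider a weighted multigraph with weighted degrees at most $\Delta$. The *lazy walk* on a vertex set $W$ takes each incident edge inside $W$ with probability equal to its weight divided by $2\Delta$, and otherwise stays. The next lemma is the usual expander decomposition.

**Lemma 6.** *Suppose that the graph has $n\ge2$ vertices, and that every partition into parts of size at most $b$ cuts weight more than $\alpha n\Delta$, where $\alpha>0$. Then there are a set $W$ with $|W|>b$ and an integer $t=O(\alpha^{-2}\log^3n)$ such that all transition probabilities of the lazy walk on $W$ over $t$ or more steps lie between $1/(2|W|)$ and $2/|W|$.*

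**Proof.** Put $\phi=\alpha/\log_2n$ and start with one part. Split a part whenever a non-empty subset $X$, containing at most half of it, sends weight at most $\phi\Delta|X|$ to the rest of the part. Each vertex is on the smaller side at most $\log_2n$ times, so the total weight cut is at most $\alpha n\Delta$. Hence some final part $W$ has more than $b$ vertices.

The lazy walk on $W$ is symmetric, has non-negative eigenvalues, and has conductance at least $\phi/2$. A reversible chain of conductance $\Phi$ has second eigenvalue at most $1-\Phi^2/2$ [17]. So the $t$-step probabilities differ from $1/|W|$ by at most $(1-\phi^2/8)^t$. ∎

**Lemma 7.** *There are $K=\mathrm{polylog}$ and a random simple cycle of $\Gamma$ with two marked edges such that:*

1) *each edge lies on the cycle with probability at most $K/(M\ell)$;*

2) *the owners of the marked edges are any given ordered pair of columns with probability at most $K/\ell^2$.*

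**Proof.** Lemma 6, applied to $\Gamma$, gives a set $W$ of more than $h/4$ rows and $t=\mathrm{polylog}$. Note that $\Delta|W|\ge M\ell/\mathrm{polylog}$.

Start the lazy walk at a uniform row of $W$, and condition it to be at the same row after $4t$ steps. Each closed sequence of steps has probability at most twice the product of its step probabilities. Summing these products gives three bounds.

- Two given positions at cyclic distance at least $t$ are at the same row with probability at most $8/|W|$.
- A given step uses a given edge with probability at most $4/(\Delta|W|)$.
- A given step in the first quarter and a given step in the third quarter use two given edges with probability at most $8/(\Delta|W|)^2$.

Call the walk *good* if no two positions at cyclic distance at least $t$ are at the same row. This has probability $1-O(t^2/|W|)\ge1/2$, and we condition on it.

Consider the subsequences of steps that form a closed walk and never omit $t$ cyclically consecutive steps. The whole walk is one of them. Choose one with the fewest steps.

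We claim that its steps start at distinct rows. Otherwise two kept steps start at the same row. By goodness, the second comes fewer than $t$ positions after the first. Omit the first and all steps between them. What remains is a closed walk. The enlarged gap has length less than $2t$ and has the same row at both ends, so by goodness its length is less than $t$. This contradicts minimality.

Every quarter contains a kept step, so at least four steps are kept. Since they start at distinct rows, none of them stays in place. They therefore form a simple cycle. Mark the first kept steps of the first and third quarters.

The second bound above gives 1). The third gives 2), because each column owns at most $M$ edges. ∎

**Theorem 3.** *For fixed $d>1$ and $D$, every $(d,D)$-balanced pattern with sufficiently many rows has a network of cost $(\log k)^{O(1)}$ and size $k^{O(1)}$.*

**Proof.** Use the couplings of Lemma 5. Every simple cycle of $\Gamma$ is a wire.

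Form a weighted multigraph on the columns. Each outcome $\omega$ of Lemma 7 whose marked edges have different owners gives an edge between these owners, of weight $\Pr(\omega)$. The degrees are at most $\Delta'=2K/\ell$. By Lemma 7, a partition into parts of size at most $\ell/(2K)$ cuts weight at least $1/2$. Lemma 6, with $\alpha=1/(5K)$, gives a set $U$ of more than $\ell/(2K)$ columns and a time $t'=\mathrm{polylog}$.

Take $U$ as the set of terminals. For each ordered pair $p\ne p'$ in $U$, independently run the lazy walk from $p$ for $t'$ steps, conditioned to end at $p'$. The wires of its moves form a route.

Conditioning multiplies the probability of a walk by at most $2|U|$, and the transition matrix is doubly stochastic. So the expected number of uses of $\omega$ in all routes is at most

$$2|U|\cdot t'\cdot\frac{\Pr(\omega)}{\Delta'}=\frac{t'|U|\ell}{K}\Pr(\omega).$$

By Lemma 7, an edge of $\Gamma$ is used at most $t'|U|/M$ times in expectation. One route uses it at most $t'$ times, and $|U|/M\ge k^{d-1}/\mathrm{polylog}$. By Chernoff's bound and a union bound over the at most $M\ell$ edges, some choice of routes has $\chi\le2t'|U|/M$.

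Since $G\le M\cdot\mathrm{polylog}$ and $\ell/|U|<2K$, the cost is polylog. There are $k^{O(1)}$ couplings and wires, each of encoding length $k^{O(1)}$. ∎

## 6 The Hardness of Approximation for Hereditary Classes

**Theorem 4.** *For $d>1$ and $D$ there is a constant $c$ with the following property. Let $A$ be $(d,D)$-balanced with $k\ge c$ rows. If 0/1 or Integer MCKP($A$) has a scheme with exponent $e\ge1$, then CSPs with $\ell$ constraints and domain size $N$ can be solved in time $O(N^{e(\log k)^c})$.*

**Proof.** Fix the network of Theorem 3. Apply Theorem 1 with $m=\ell$ and $\nu=\lceil\log_2N\rceil$, and run the scheme with $\varepsilon=1/(2V)$. ∎

**Theorem 5.** *Let a hereditary class have VC-density $d$, $1<d<\infty$. Suppose that 0/1 or Integer MCKP on this class has a scheme with time $2^{k^{O(1)}}(|I|/\varepsilon)^{O(k^{d'})}$, where $0\le d'<d$. Then 3-SAT with $m$ clauses can be solved in time $2^{O(m^{1-\delta})}$ for some $\delta>0$.*

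**Proof.** We find a balanced pattern in the class, give the algorithm, and bound its time.

*A balanced pattern.* Fix a rational $d_1$ with $\max(1,d')<d_1<d$. Since $\pi$ is polynomially bounded, $\pi(D+1)<2^{D+1}-1$ for some positive integer $D$. By heredity, every member of the class satisfies (1.2).

Given a large $k$, choose a member with $k_1\le k$ rows and $\ell$ columns that maximizes $\ell/k_1^{d_1}$. By heredity it is $(d_1,D)$-balanced. Moreover,

$$\frac{\pi(k_1)}{k_1^{d_1}}\ge\frac{\ell}{k_1^{d_1}}\ge\frac{\pi(k)}{k^{d_1}}=k^{d-d_1+o(1)}.$$

This forces $k_1=k^{1-o(1)}$, and hence $\ell\ge k^{d-o(1)}\ge k^{d_1}$.

*The algorithm.* Given a formula with $m$ clauses, put $k=\lfloor m^\zeta\rfloor$, for a constant $\zeta>0$ chosen below. Enumerate all $(d_1,D)$-balanced patterns with at most $k$ rows and at least $k^{d_1}$ columns. By Lemma 1 there are $2^{k^{O(1)}}$ of them, and each has at least $k^{d_1/D}$ rows.

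For each of them, find by exhaustive search a network of least cost within the size bound of Theorem 3. The conditions on a network can be checked by linear algebra. Run RED with $\nu=1$. Then run the scheme with $\varepsilon=1/(2V)$, stopping it at its time bound. Accept if any run returns a feasible solution of value at least $V$.

By Theorem 1, only satisfiable formulas are accepted. One of the patterns lies in the class, so every satisfiable formula is accepted. No membership test for the class is needed.

*Time complexity.* By (2.3), $\log(|I|/\varepsilon)\le mk^{-d_1}(\log k)^{O(1)}+k^{O(1)}$. The logarithm of the total time is therefore at most

$$m\,k^{d'-d_1}(\log k)^{O(1)}+k^{C},$$

where $C$ does not depend on $\zeta$. With $\zeta=1/(2C)$, this is $O(m^{1-\delta})$ for some $\delta>0$. ∎

**Note.** Theorem 5 applies, for example, to the following classes.

| Constraints | VC-density |
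|---|---|
| Edges of a path or a tree, with paths as items | $2$ |
| Each item lies in at most $r$ constraints, $r\ge2$ | $r$ |
| Each item lies in at most two constraints, and the pairs used form a graph without 4-cycles | $3/2$ |
| Half-spaces in $\mathbb R^r$, $r\ge2$, with points as items | $r$ |

The restriction $d>1$ is needed. Pairwise disjoint constraints have VC-density 1, but they give independent knapsack problems and hence a bounded exponent.

## 7 An Open Problem

For paths we obtained a reduction from $r$-SUM with $r$ proportional to the number of columns. For general balanced patterns our source problem is CSP, because in a sparse pattern no row contains enough columns to add up all the chosen integers. Does $r$-SUM with $r=\ell/(\log k)^{O(1)}$ reduce to MCKP($A$) for every large balanced pattern $A$, with only a polylogarithmic loss in the exponent?
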